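\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\nDim}{\mathrm{Ndim}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\mpac}{m^{\mathrm{PAC}}}
\newcommand{\magn}{m^{\mathrm{agnostic}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Quantum Multiclass Lower Bounds, Two States at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mohan and Tewari \cite{MT} proved that learning a class of Natarajan dimension $d$ takes $\Omega((d+\log(1/\delta))/\epsilon)$ quantum examples in the realizable setting and $\Omega((d+\log(1/\delta))/\epsilon^2)$ in the agnostic setting. Their proof is a reduction to the binary theorem of Arunachalam and de Wolf \cite{AW}, which contains most of the difficulty. In this paper, we prove the multiclass theorem directly, using the Cauchy--Schwarz inequality and one count over the edges of a hypercube. A single argument covers both settings and every $\delta<1/2$, gives explicit constants, and includes the binary theorem as a special case.
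\end{abstract}

\section{Introduction}

Bshouty and Jackson \cite{BJ} introduced learners that receive superpositions of labeled examples in place of random ones. After partial results \cite{SG,AS,Zhang}, Arunachalam and de Wolf \cite{AW} showed that such examples save at most a constant factor in distribution-free learning of boolean functions, and asked about larger label sets. Mohan and Tewari \cite[Theorem 3.3]{MT} answered with lower bounds in terms of the Natarajan dimension. Written out in full, the proof of their theorem has two layers:
\begin{enumerate}[noitemsep]
\item A reversible circuit turns binary quantum examples into multiclass ones \cite{MT}.
\item The binary bound follows from a spectral analysis of an ensemble of exponentially many states, through either the Pretty Good Measurement \cite{AW} or the von Neumann entropy \cite{HNS}.
\end{enumerate}
In this paper, we remove both layers.

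The idea is easiest to see in the realizable setting. Spread probability $10\epsilon$ evenly over $n$ shattered points. Changing the label of one point changes the quantum example to another whose inner product with it is $1-10\epsilon/n$. Telling these two states apart with constant advantage takes $\Omega(n/\epsilon)$ copies. A learner must get nine tenths of the labels right, so it has such an advantage for an average pair. This is Assouad's method from classical statistics \cite{Assouad,Yu}, and it is enough for the whole dimension term.

\subsection{Our Contributions}

The theorem is that of \cite{MT}, and the contribution here is its proof. Table~\ref{tab:routes} compares the routes. Specifically, we give:
\begin{itemize}[noitemsep]
\item one self-contained proof of the realizable and agnostic lower bounds, for any number $k\ge2$ of labels and for improper learners (Theorem~\ref{thm:main}),
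\item a truncated form of Assouad's coordinate test, which keeps the constants absolute on the whole range $\delta\in(0,1/2)$ (Lemma~\ref{lem:cube}), and
\item the qualifications that the asymptotic statement needs in dimension at most two, with examples showing that they cannot be dropped (Remark~\ref{rem:small}).
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{l|p{3.2in}|c}
Route & Ingredients for the dimension term & Stated range of $\delta$\\
\hline
\cite{MT} with \cite{AW} & Relabeling circuit, error-correcting codes, Pretty Good Measurement, Fourier analysis of a Gram matrix & $(0,1/2)$\\
\hline
\cite{MT} with \cite{HNS} & Relabeling circuit, quantum mutual information, spectrum of the averaged state, tail bounds & $(0,1/8)$\\
\hline
This paper & Two-state bound, summed over the edges of a cube & $(0,1/2)$\\
\hline
\end{tabular}
\caption{Proofs of the quantum multiclass lower bounds. All three use the two-state bound (Lemma~\ref{lem:two}) for the $\log(1/\delta)$ term. The present proof needs no other quantum fact.}
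\label{tab:routes}
\end{table}

\subsection{Related Works}

\paragraph{Batch Learning.}
The simplest earlier proof of both binary bounds that we know of is by Bab Hadiashar, Nayak and Sinha \cite{HNS}. They diagonalize the average of the sample states and estimate its entropy, once for each setting. The two-state argument for the $\log(1/\delta)$ term is due to At{\i}c{\i} and Servedio \cite{AS} in the realizable setting and to \cite{AW} in the agnostic one. We repeat it as Step 1 of Lemma~\ref{lem:cube}. An unrefereed report of Senge \cite[Section 10.30.63]{Senge} announces that the DS dimension characterizes realizable learnability from quantum examples. We have seen only a summary of that result, so we cannot compare proofs, and we claim no priority for Remark~\ref{rem:ds}.

\paragraph{Assouad's Method.}
Comparing neighboring vertices of a hypercube is the idea of Assouad \cite{Assouad}; see also \cite{Yu}. Our hard distributions are classical as well. The realizable ones come from Ehrenfeucht, Haussler, Kearns and Valiant \cite{EHKV}, and Massart and N\'ed\'elec \cite{MN} apply Assouad's lemma to the two-parameter family that joins them to the agnostic ones. The method has been used in quantum state estimation, for example in \cite{ADLY,Rubin}. Closest in technique, Krivcenko, Nguyen and de Wolf \cite[Section 5.6]{KNW} combine it with a hybrid argument to bound the cost of learning halfspaces under the Gaussian distribution from a unitary example oracle. Our observation is that it also gives the optimal distribution-free bounds, for which \cite{AW,HNS} used spectral methods.

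\subsection{Organization}

Section~\ref{sec:prelim} fixes the model and proves the two-state bound. Section~\ref{sec:batch} states and proves the theorem, and Section~\ref{sec:conclusion} concludes. The online results of \cite{MT} are independent of this theorem and are not treated here.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The instance space $\cX$ and label space $\cY$ are finite or countable, $k=|\cY|\ge2$, and $\cH\subseteq\cY^\cX$ is nonempty. We write $\dist(a,b)$ for the Hamming distance, and $a^i$ for the string $a\in\{0,1\}^n$ with its $i$-th bit flipped.

\subsection{Quantum Basics}

A state is a unit vector in a Hilbert space. Any quantum algorithm that takes a state $\ket\Phi$ and returns a classical output is a \emph{measurement}: for each set $E$ of outputs there is an operator $0\preceq M_E\preceq I$, independent of $\ket\Phi$, such that the output lies in $E$ with probability $\bra\Phi M_E\ket\Phi$. This accounts for ancillas, adaptivity, randomness and post-processing. The next bound is standard \cite{Helstrom,FG}, and we include its proof.

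\begin{lemma}[Two-state bound]\label{lem:two}
Let $P$ and $Q$ be the output distributions of one measurement on $\ket\Phi=\ket\phi^{\otimes m}$ and on $\ket\Psi=\ket\psi^{\otimes m}$. For every set $E$ of outputs,
\[
(P(E)-Q(E))^2\le 1-|\braket{\phi|\psi}|^{2m}.
\]
\end{lemma}

\begin{proof}
Let $u=P(E)$ and $v=Q(E)$. Apply Cauchy--Schwarz to the positive semidefinite forms $M_E$ and $I-M_E$, and then in $\mathbb{R}^2$:
\begin{align*}
|\braket{\phi|\psi}|^m
&\le |\bra\Phi M_E\ket\Psi|+|\bra\Phi(I-M_E)\ket\Psi|
\le \sqrt{u}\sqrt{v}+\sqrt{1-v}\sqrt{1-u}\\
&\le\sqrt{(u+1-v)(v+1-u)}=\sqrt{1-(u-v)^2}.\qedhere
\end{align*}
\end{proof}

\subsection{Quantum PAC and Agnostic Learning Frameworks}

For a distribution $D$ on $\cX\times\cY$, the \emph{quantum example} and the \emph{regret} of $h:\cX\to\cY$ are
\[
\ket{\psi_D}=\sum_{x,y}\sqrt{D(x,y)}\ket{x,y},
\qquad
\cR(h,D)=\mathbb{P}_D(h(x)\ne y)-\inf_{g\in\cH}\mathbb{P}_D(g(x)\ne y).
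\]
We call $D$ \emph{realizable} if it is supported on the graph of some $h^\star\in\cH$. In that case the regret of $h$ is its probability of disagreeing with $h^\star$.

\begin{definition}[Quantum learners]
An $(\epsilon,\delta)$-quantum agnostic learner with $m$ examples is a measurement that, for every $D$, takes $\ket{\psi_D}^{\otimes m}$ and outputs $h:\cX\to\cY$ such that $\cR(h,D)\le\epsilon$ with probability at least $1-\delta$. An $(\epsilon,\delta)$-quantum PAC learner has to do so only for realizable $D$. The least possible values of $m$ are denoted $\magn$ and $\mpac$.
\end{definition}

As in \cite{HNS}, we call $\cH$ \emph{non-trivial} if two of its members agree at one point and disagree at another.

\section{Quantum Batch Learning}\label{sec:batch}

We treat binary and multiclass classification together. The relevant parameter is the following one, which equals the VC dimension when $k=2$.

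\begin{definition}[Natarajan dimension]
Distinct points $s_1,\dots,s_n\in\cX$ are N-shattered by $\cH$ if there are labels $f_0(s_i)\ne f_1(s_i)$ and hypotheses $h_a\in\cH$, one for each $a\in\{0,1\}^n$, with $h_a(s_i)=f_{a_i}(s_i)$ for all $i$. The largest such $n$ is $\nDim(\cH)$.
\end{definition}

\subsection{Lower Bounds}

\begin{theorem}[Sample complexity lower bounds; Theorem 3.3 in \cite{MT}, with explicit constants]\label{thm:main}
Let $d=\nDim(\cH)$, $\epsilon\in(0,1/20)$ and $\delta\in(0,1/2)$. Then
\[
\mpac\ge\frac{d+\ln(1/\delta)}{5000\,\epsilon}\quad\text{if } d\ge3,
\qquad
\magn\ge\frac{d+\ln(1/\delta)}{50000\,\epsilon^2}\quad\text{if } d\ge2.
\]
For the remaining $d\ge1$, the bounds hold with their right-hand sides multiplied by $(1-2\delta)^2$, provided in the PAC case that $\cH$ is non-trivial.
\end{theorem}

The proof attaches a quantum example to each vertex of a hypercube, so that nearby vertices have nearly equal states and any learner approximately locates the vertex. We first bound the number of copies that this takes.

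\begin{lemma}[Locating a vertex of the cube]\label{lem:cube}
Let $n\ge1$ and $\eta,\delta\in(0,1/2)$. Let $\ket{\psi_a}$, $a\in\{0,1\}^n$, be states with
\begin{equation}\label{eq:overlap}
|\braket{\psi_a|\psi_{a'}}|\ge1-\eta\,\frac{\dist(a,a')}{n}\qquad\text{for all }a,a'.
\end{equation}
Suppose that a measurement outputs $b\in\{0,1\}^n$, and that its output distribution $P_a$ on $\ket{\psi_a}^{\otimes m}$ satisfies
\begin{equation}\label{eq:success}
P_a\big(\dist(a,b)\le n/10\big)\ge1-\delta\qquad\text{for all }a.
\end{equation}
Then
\[
\textup{(i)}\ \ \ln\frac1{4\delta(1-\delta)}\le4\eta m,
\qquad\text{and}\qquad
\textup{(ii)}\ \ n\le200\,\eta m\ \text{ if } n\ge2.
\]
\end{lemma}

\begin{proof}
Put $r=n/10$.

\emph{Step 1: opposite vertices.} The balls of radius $r$ around $0^n$ and $1^n$ are disjoint. So the first has probability at least $1-\delta$ under $P_{0^n}$ and at most $\delta$ under $P_{1^n}$. Lemma~\ref{lem:two} gives $(1-2\delta)^2\le1-(1-\eta)^{2m}$. Since $1-\eta\ge e^{-2\eta}$ for $0\le\eta\le1/2$, we get $4\delta(1-\delta)\ge e^{-4\eta m}$, which is (i).

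\emph{Step 2: adjacent vertices.} Consider the event that the output is close to $a$ and agrees with it at $i$:
\[
E_{a,i}=\{b:\ \dist(a,b)\le r\ \text{ and }\ b_i=a_i\}.
\]
By Lemma~\ref{lem:two} and Bernoulli's inequality,
\[
P_{a^i}(E_{a^i,i})-P_a(E_{a^i,i})\le\sqrt{1-(1-\eta/n)^{2m}}\le\sqrt{2\eta m/n}.
\]
Average over a uniform $a$ and sum over $i$. As $a\mapsto a^i$ is a bijection, we may replace $a^i$ by $a$ in the first term, so
\begin{equation}\label{eq:edges}
\mathbb{E}_a\,\mathbb{E}_{b\sim P_a}\Big[\#\{i:b\in E_{a,i}\}-\#\{i:b\in E_{a^i,i}\}\Big]\le\sqrt{2\eta mn}.
\end{equation}
Now fix $a$ and $b$, and let $w=\dist(a,b)$. If $b\in E_{a^i,i}$, then $b_i\ne a_i$ and $w\le r+1$. The second count is therefore at most $w$, and at most $r+1$. When $w\le r$, the first count is $n-w$, so the bracket is at least $n-2r$. Otherwise the bracket is at least $-(r+1)$. The first case has probability at least $1/2$ by \eqref{eq:success}. Hence, for $n\ge2$,
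\[
\sqrt{2\eta mn}\ \ge\ \frac{(n-2r)-(r+1)}2\ =\ \frac{0.7n-1}{2}\ \ge\ \frac n{10}.
\]
Squaring gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $d$ points N-shattered by $\cH$, with witnesses $f_0,f_1$.
\begin{itemize}[noitemsep]
\item In the agnostic case, call them $s_1,\dots,s_n$, with $n=d$. Set $(p,\gamma)=(1,10\epsilon)$.
\item In the PAC case, call them $s_0,s_1,\dots,s_n$, with $n=d-1$, and use only hypotheses that give $s_0$ the label $y_0=f_0(s_0)$. Set $(p,\gamma)=(10\epsilon,1)$. (If $d=1$, take instead $n=1$ and two hypotheses that share a label $y_0$ at a point $s_0$ and have labels $f_0(s_1)\ne f_1(s_1)$ at a point $s_1$.)
\end{itemize}
In each case we have $h_a\in\cH$, $a\in\{0,1\}^n$, with $h_a(s_i)=f_{a_i}(s_i)$ for $1\le i\le n$. Define $D_a$ by
\[
D_a\big(s_i,f_{a_i}(s_i)\big)=\frac pn\cdot\frac{1+\gamma}2,
\qquad
D_a\big(s_i,f_{1-a_i}(s_i)\big)=\frac pn\cdot\frac{1-\gamma}2
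\qquad(1\le i\le n),
\]
with the remaining mass $1-p$, if any, on $(s_0,y_0)$. In the PAC case $D_a$ is supported on the graph of $h_a$, so it is realizable. We apply Lemma~\ref{lem:cube} to $\ket{\psi_a}=\ket{\psi_{D_a}}$ with $\eta=p\gamma^2$. This is $10\epsilon$ in the PAC case and $100\epsilon^2$ in the agnostic case, and both are below $1/2$.

\emph{Condition \eqref{eq:overlap}.} In $\braket{\psi_a|\psi_{a'}}=\sum_{x,y}\sqrt{D_a(x,y)D_{a'}(x,y)}$, the remaining mass contributes $1-p$. The point $s_i$ contributes $p/n$ if $a_i=a'_i$, and $\frac pn\sqrt{1-\gamma^2}\ge\frac pn-\frac\eta n$ otherwise. Adding these gives \eqref{eq:overlap}.

\emph{Condition \eqref{eq:success}.} Run an $(\epsilon,\delta)$-learner with $m$ examples to get $h$. Output $b_i=1$ if $h(s_i)=f_1(s_i)$, and $b_i=0$ otherwise. The accuracy of $h$ is $\sum_xD_a(x,h(x))$, and $h_a$ maximizes every term of this sum. If $b_i\ne a_i$, then $h(s_i)\ne h_a(s_i)$, and the term at $s_i$ falls short by at least $p\gamma/n=10\epsilon/n$. Thus
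\[
\cR(h,D_a)\ge\frac{10\epsilon}{n}\,\dist(a,b),
\]
and regret at most $\epsilon$ forces $\dist(a,b)\le n/10$. This gives \eqref{eq:success}.

\emph{Adding the two bounds.} By (i), $\ln(1/\delta)\le\ln4+4\eta m$. If $n\ge2$, then $d+\ln4\le n+1+\ln 4\le2.2n$, so (ii) gives
\[
d+\ln(1/\delta)\le2.2n+4\eta m\le500\,\eta m.
\]
If $n=1$, then $d+\ln4\le4$, and (i) gives $(1-2\delta)^2\le-\ln\big(1-(1-2\delta)^2\big)\le4\eta m$. Hence $(1-2\delta)^2(d+\ln(1/\delta))\le20\,\eta m$. Substituting the two values of $\eta$ proves the theorem.
\end{proof}

The two remarks below concern the scope of the theorem and are not part of its proof.

\begin{remark}[Small dimension]\label{rem:small}
The asymptotic statement in \cite{MT} leaves degenerate cases implicit, and none of our qualifications can be dropped. If $d=0$, then $\cH$ has one member and no examples are needed. If $\cH$ is trivial, one realizable example identifies the target. In the other excepted cases the constant must vanish as $\delta\to1/2$, because two examples can suffice for $\delta=(1-\epsilon)/2$, however small $\epsilon$ is:
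\begin{itemize}[noitemsep]
\item For $d=1$, in either setting, let $\cH$ have two members. Measure one example and output the member that does better on it, breaking ties at random. If their errors differ by $\Delta>\epsilon$, the better one is chosen with probability $(1+\Delta)/2\ge1-\delta$. Otherwise both are acceptable.
\item For $d=2$, in the PAC setting, let $\cH$ consist of all $\{0,1\}$-valued functions on two points, which have masses $u\le1-u$. Measure two examples and guess any unseen label at random. The failure probability is $u^2/2\le\delta$ if $u\le\epsilon$, and $\frac12-u(1-u)\le\delta$ if $u>\epsilon$.
\end{itemize}
\end{remark}

\begin{remark}[DS dimension]\label{rem:ds}
Step 2 uses only that $a\mapsto a^i$ is a bijection changing exactly coordinate $i$. A \emph{pseudo-cube} is a finite nonempty $B\subseteq\cY^n$ in which, for every $i$, each class of vectors agreeing off coordinate $i$ has at least two members. Permuting each class cyclically gives such a bijection of $B$. The DS dimension $d_{\mathrm{DS}}$ \cite{DS} is the largest number of points on which the restriction of $\cH$ contains a pseudo-cube.

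Suppose $d_{\mathrm{DS}}=n+1\ge3$. Fixing a label that the pseudo-cube takes at one point $s_0$ leaves a pseudo-cube $B$ on the other points $s_1,\dots,s_n$. Give each of these mass $10\epsilon/n$ and give $s_0$ the rest. The realizable examples for $a$ and $a^i$ have inner product $1-10\epsilon/n$, and $b=(h(s_1),\dots,h(s_n))$ satisfies \eqref{eq:success}. Step 2, with $a$ uniform in $B$, then gives $\mpac\ge(d_{\mathrm{DS}}-1)/(2000\epsilon)$.
\end{remark}

\subsection{Upper Bounds}

The accompanying upper bounds in \cite{MT} need no simplification. Measuring $\ket{\psi_D}$ in the standard basis draws a sample from $D$, so every classical learner is also a quantum one. For finite $k$, the classical results \cite{BCHL,DSBS} therefore give
\[
\mpac=O\Big(\frac{d\log k\,\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\Big),
\qquad
\magn=O\Big(\frac{d\log k+\log(1/\delta)}{\epsilon^2}\Big).
\]

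\subsection{Takeaways}

The inner product of two quantum examples is the Hellinger affinity of the underlying distributions. Lemma~\ref{lem:two} is thus the same inequality that affinity gives for classical samples, and a classical lower bound that uses the data only through this inequality holds for quantum examples too.

This also explains why no logarithm is lost. One quantum example can carry about $\epsilon\log d$ bits about the target, against $O(\epsilon)$ for a classical one \cite{AW}, so adding up information over examples gives too weak a bound. The argument above never estimates information about the whole target. It compares two targets at a time.

\section{Conclusion}\label{sec:conclusion}

The quantum multiclass lower bounds, and the binary ones with them, follow from one two-state inequality. Opposite vertices of the cube give the confidence term, and adjacent vertices give the dimension term. We have not optimized the constants, and our argument leaves the following question untouched.
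\begin{itemize}
\item For large $d$ and small $\epsilon$, what is the largest constant factor that quantum examples can save over classical ones, in each of the two settings?
\end{itemize}

\end{document}
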